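# Near-Optimal Detection of Dominant Atoms by Simultaneous Orthogonal Matching Pursuit with Channel Halving, and a Planted Biclique Barrier for Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ signals with a joint support of size at most $s$, measured in unit-variance white Gaussian noise by an $m\times n$ matrix with unit-norm atoms, where $n\ge 2m$ and $m\ge Cs\log^2 n$. We ask how much energy an atom must carry to be found, without false alarms, whatever the coefficients of the other atoms. Let
$$\tau_\star(r)=\sqrt K+\frac sm\Big(s+\sqrt{rK}\Big).$$
Up to logarithmic factors, the best threshold over all matrices and all decoders is $\tau_\star(s)$. It is attained in polynomial time, on a random matrix with a few amplified rows, by running simultaneous orthogonal matching pursuit (SOMP) on channel spaces of halving dimension. On an ordinary random sign matrix, the same decoder attains $\tau_\star(m)$. Assuming the hardness of the planted biclique problem, and for polynomially related parameters, no polynomial-time decoder improves on $\tau_\star(r)$ by more than logarithmic factors on any matrix of stable rank $r$. Under that assumption, every tight frame is a polynomially suboptimal design for efficient detection when $s$ is polynomially larger than $\sqrt m$ and polynomially smaller than $\min(m,\sqrt{mK})$.

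## 1 Introduction

Compressive sensing recovers sparse signals from few linear measurements. When several signals share a support, a standard method is simultaneous orthogonal matching pursuit (SOMP) [3]. Its behavior in noise depends on whether a strong atom stands out from both the noise and the interference of the other atoms. This paper determines how strong that atom has to be.

### 1.1 Signal model

We use the multiple measurement vector (MMV) model
$$Y=\Phi X+E,\qquad \Phi\in\mathbb R^{m\times n},\quad X\in\mathbb R^{n\times K}. \tag{1}$$
The columns $\phi_j$ of $\Phi$, called atoms, always have unit norm. The entries of $E$ are independent $\mathcal N(0,1)$ variables. Channels with different known noise variances reduce to this case by rescaling. The $j$th row of $X$ is $X^j$, and $\|X^j\|_2^2$ is the *energy* of atom $j$. The support $\mathcal S=\{j:X^j\ne0\}$ has at most $s$ elements.

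A decoder maps $Y$ to a set $\hat{\mathcal S}$, possibly at random. It *attains the level* $\tau>0$ if, for every such $X$,
$$\mathbb P\Big(\{j:\|X^j\|_2^2\ge\tau\}\subseteq\hat{\mathcal S}\subseteq\mathcal S\Big)\ge\frac9{10}. \tag{2}$$
When all nonzero rows have energy at least $\tau$, this is exact support recovery. In general, weak rows may be missed, but they must neither hide a strong row nor cause a false alarm. The matrix is fixed, and $X$ may depend on it.

The restricted isometry constant (RIC) $\delta_k$ is the least $\delta$ such that $|\,\|\Phi x\|_2^2-\|x\|_2^2\,|\le\delta\|x\|_2^2$ for all $k$-sparse $x$.

*Conventions:* The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$, and $\|\cdot\|_{\infty\to\infty}$ is the largest $\ell_1$-norm of a row. The matrices $\Phi_{\mathcal T}$ and $X^{\mathcal T}$ keep the columns and rows indexed by $\mathcal T$. The orthogonal projector onto the range of $\Phi_{\mathcal T}$ is $P_{\mathcal T}$. The standard basis vectors are $\mathbf e_j$, and $\preceq$ is the positive semidefinite order. The letters $c,C$ denote positive absolute constants that may change from line to line.

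The *stable rank* of $\Phi$ is
$$r=\|\Phi\|_{\rm F}^2/\|\Phi\|^2=n/\|\Phi\|^2.$$
We have $r\le m$, with equality exactly for tight frames.

### 1.2 Orthogonal Matching Pursuit algorithms

We use SOMP with the $\ell_2$ selection norm. Given a data matrix $M$, it starts from $\mathcal T=\emptyset$. Each iteration adds to $\mathcal T$ an index maximizing $\|\phi_j^{\rm T}(I-P_{\mathcal T})M\|_2$.

One run of SOMP controls the total energy of the missed rows. Their interference, however, is governed by their spectral norm, which is large when they point in a common direction of $\mathbb R^K$. The following algorithm searches for such directions.

> **Algorithm 1: SOMP with channel halving**
>
> Input: $M\in\mathbb R^{m\times k}$, $\Phi$, $s$. Set $\mathcal T\leftarrow\emptyset$. While $k\ge1$:
>
> 1. Run $40s$ iterations of SOMP on $M$, from the empty set, to obtain $\mathcal T'$. Set $\mathcal T\leftarrow\mathcal T\cup\mathcal T'$.
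> 2. Let $V$ contain the $\lfloor k/2\rfloor$ leading right singular vectors of $(I-P_{\mathcal T'})M$.
> 3. Set $M\leftarrow MV$ and $k\leftarrow\lfloor k/2\rfloor$.
>
> Return $\mathcal T$.

The full decoder uses two blocks of data,
$$Y^{(i)}=\Phi^{(i)}X/\sqrt2+E^{(i)},\qquad \Phi^{(i)}\in\mathbb R^{m_i\times n},\quad i=1,2, \tag{3}$$
with unit-norm atoms and independent standard Gaussian noise. Such data arise from (1) in two ways:

- If $\Phi$ is $\Phi^{(1)}/\sqrt2$ stacked on $\Phi^{(2)}/\sqrt2$, we split the rows of $Y$.
- For any $\Phi$, we can draw an independent standard Gaussian matrix $E'$ and form $(Y\pm E')/\sqrt2$. Then $\Phi^{(1)}=\Phi^{(2)}=\Phi$.

> **Algorithm 2: Detection of dominant atoms**
>
> 1. If $K\le m_1$, set $M=Y^{(1)}$. Otherwise set $M=(Y^{(1)}Y^{(1)\rm T}-KI)_+^{1/2}$, where $(\cdot)_+$ replaces negative eigenvalues by zero.
> 2. Apply Algorithm 1 to $M$ and $\Phi^{(1)}$ to obtain $\mathcal T$.
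> 3. For each $j$, let $u_j$ be the component of $\phi_j^{(2)}$ orthogonal to the atoms of $\Phi^{(2)}$ indexed by $\mathcal T\setminus\{j\}$. Set $z_j=u_j^{\rm T}Y^{(2)}/\|u_j\|_2$.
> 4. Return $\hat{\mathcal S}=\{j:\|z_j\|_2^2>K+C_1\tau_0\}$, where $\tau_0$ is given in Theorem 1 and $C_1$ is a large absolute constant.

### 1.3 Contribution and its connection with the correlation lower bound

Determe, Louveaux, Jacques and Horlin [1] proved that, for $\mathcal T\subset\mathcal S$, $\mathcal J=\mathcal S\setminus\mathcal T$ and $\delta_s<1$,
$$\|\Phi_{\mathcal S}^{\rm T}(I-P_{\mathcal T})\Phi X\|_{\infty\to\infty}\ge\frac{1-\delta_s^2}{1+\sqrt{|\mathcal J|}\,\delta_s}\,\|X^{\mathcal J}\|_{\infty\to\infty}. \tag{4}$$
Their aim was to guarantee that the strongest remaining atom is visible in noise [2]. For the usual random matrices, $\delta_s$ is about $\sqrt{s/m}$, so the denominator grows once $s$ exceeds $\sqrt m$. Is such a loss specific to this bound, or must every decoder suffer one? Do more channels remove it?

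The answers involve
$$\tau_\star(r):=\sqrt K+\frac sm\Big(s+\sqrt{rK}\Big).$$
The first term is the threshold due to noise alone. For $n\ge2m$ and $m\ge Cs\log^2n$, we prove the following up to logarithmic factors.

- No decoder, on any matrix, improves on $\tau_\star(s)=\sqrt K(1+s^{3/2}/m)+s^2/m$ (Theorem 2). Algorithm 2 attains this level on a suitable random matrix (Theorem 1 and Corollary 1).
- On a random sign matrix, Algorithm 2 attains $\tau_\star(m)=\sqrt K(1+s/\sqrt m)+s^2/m$.
- Under the planted biclique hypothesis, and for polynomially related $m,n,K,r$, no polynomial-time decoder improves on $\tau_\star(r)$ on any matrix of stable rank $r$ (Theorem 3).

Under that hypothesis, the factor $1+s/\sqrt m$ suggested by (4) therefore reappears as a computational penalty on the energy threshold of every tight frame. Giving up tightness reduces it to $1+s^{3/2}/m$.

### 1.4 Outline & related work overview

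Section 2 proves the three theorems. Section 3 describes earlier results, and Section 4 compares the thresholds in four cases.

The recursion of Algorithm 1 is modeled on the robust mean estimator of Lai, Rao and Vempala [6]. Step 3 of Algorithm 2 is a projection estimator in the spirit of Zhang and Zhang [7]. Other borrowed techniques are credited where they are used.

## 2 Contribution

We use three standard facts.

**(P1)** [8, Chapter 9] With probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $p\times q$ matrix, $p\ge q$, are within $\sqrt q+t$ of $\sqrt p$.

**(P2)** Let $g\sim\mathcal N(0,I_K)$, let $\mu$ be fixed and let $t\ge1$. With probability at least $1-4e^{-t}$,
$$\big|\,\|\mu+g\|_2^2-K-\|\mu\|_2^2\,\big|\le\tfrac12\|\mu\|_2^2+C(\sqrt{Kt}+t).$$
This follows from (P1) with $q=1$ and a Gaussian tail bound for $\langle\mu,g\rangle$.

**(P3)** [9] Let $Z_i$ be independent centered $p\times q$ matrices with $\|Z_i\|\le R$. Suppose that $\sum\mathbb EZ_iZ_i^{\rm T}$ and $\sum\mathbb EZ_i^{\rm T}Z_i$ have norm at most $v$. Then
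$$\mathbb P\Big(\big\|\textstyle\sum Z_i\big\|\ge t\Big)\le(p+q)\exp\Big(-\dfrac{t^2/2}{v+Rt/3}\Big).$$

### 2.1 The decoder

Lemma 1 is the MMV version of a theorem of Zhang [5], and its proof follows his argument.

**Lemma 1.** *Let $\delta_{41s}\le1/2$ and $M=\Phi X+E$, where $|\mathcal S|\le s$ and $E$ is arbitrary. Let $\mathcal T$ result from $40s$ iterations of SOMP, and put $\mathcal U=\mathcal S\cup\mathcal T$. Then*
$$\|P_{\mathcal T}M-\Phi X\|_{\rm F}\le4\|P_{\mathcal U}E\|_{\rm F}.$$

*Proof.* Put $\varepsilon=\|P_{\mathcal U}E\|_{\rm F}$ and $M'=P_{\mathcal U}M$. Let $\mathcal T_t$ be the set selected after $t$ iterations. Write
$$R_t=(I-P_{\mathcal T_t})M'=M'-\Phi X_t,\qquad \rho_t=\|R_t\|_{\rm F}^2,$$
with $X_t$ supported on $\mathcal T_t$. Replacing $M$ by $M'$ does not change the residual correlations of the atoms in $\mathcal U$. Hence $\rho_{t+1}\le\rho_t-\omega_t^2$, where $\omega_t=\max_{l\in\mathcal U}\|\phi_l^{\rm T}R_t\|_2$.

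Let $Z$ be supported on $\mathcal T_t$ and at most $a$ further indices of $\mathcal S$. Put $\zeta=\|M'-\Phi Z\|_{\rm F}^2$ and $H=Z-X_t$. Since $R_t$ is orthogonal to the selected atoms,
$$\rho_t-\zeta=2\langle R_t,\Phi H\rangle-\|\Phi H\|_{\rm F}^2\le2\sqrt a\,\omega_t\|H\|_{\rm F}-\tfrac12\|H\|_{\rm F}^2\le2a\omega_t^2 .$$
Thus $\rho_{t+1}-\zeta\le(1-\frac1{2a})(\rho_t-\zeta)$. The same $Z$ remains admissible at later iterations, so
$$\rho_{t+10a}\le e^{-5}\rho_t+\zeta\qquad\text{if } t+10a\le40s. \tag{5}$$

We divide the run into stages, each starting at a time $t$ with $t\le40|\mathcal S\cap\mathcal T_t|$. The first starts at $t=0$. Let $\mathcal J=\mathcal S\setminus\mathcal T_t$. If $\mathcal J$ is empty, then $\rho_t\le\varepsilon^2$ and we stop.

Otherwise, let $A_i$ be the energy of $X^{\mathcal J}$ after its $2^i-1$ largest rows are removed. Let $q\ge1$ be the first index with $A_q\le A_{q-1}/48$. Then $A_{q-1}>0$, so $2^{q-1}\le|\mathcal J|$. Also $A_i\le48^{q-1-i}A_{q-1}$ for $i<q$.

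Apply (5) successively for $i=1,\dots,q$. At step $i$, take $a=2^i$, and let $Z$ be the restriction of $X$ to $\mathcal T_t$ and the $2^i-1$ largest rows in $\mathcal J$. Then $\zeta\le3A_i+2\varepsilon^2$, and initially $\rho_t\le3A_0+2\varepsilon^2$. The stage takes at most $40\cdot2^{q-1}\le40|\mathcal J|$ iterations, so it ends at a time $t'\le40s$. At that time,
$$\rho_{t'}\le\sum_{i=0}^qe^{-5(q-i)}(3A_i+2\varepsilon^2)\le A_{q-1}/8+3\varepsilon^2 .$$

If $A_{q-1}\le32\varepsilon^2$, then $\rho_{t'}\le7\varepsilon^2$ and we stop. Otherwise, the rows still missing have total energy at most
$$2\|\Phi(X-X_{t'})\|_{\rm F}^2\le4(\rho_{t'}+\varepsilon^2)<A_{q-1}.$$
The stage has therefore selected at least $2^{q-1}$ new indices of $\mathcal S$, and the next stage can start at $t'$.

In all cases $\rho_{40s}\le7\varepsilon^2$. As $P_{\mathcal T}M=P_{\mathcal T}M'$, we obtain $\|P_{\mathcal T}M-\Phi X\|_{\rm F}\le(\sqrt7+1)\varepsilon$. ∎

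Halving converts this Frobenius bound into a spectral one. The noise may have a large norm, provided that its Gram matrix is close to a multiple of the identity.

**Lemma 2.** *Let $\delta_{41s}\le1/2$, and let $M=\Phi X+E$ have $k$ columns, with $|\mathcal S|\le s$. Suppose that, for some numbers $\kappa$ and $D$,*
$$\|E^{\rm T}E-\kappa I\|\le D\quad\text{and}\quad\|P_{\mathcal U}E\|^2\le D\ \text{ whenever }|\mathcal U|\le41s. \tag{6}$$
*Then the output of Algorithm 1 satisfies $\|(I-P_{\mathcal T})\Phi X\|^2\le108\,D\,(1+\lfloor\log_2k\rfloor)$.*

*Proof.* Consider the first round. Put $B=\Phi X-P_{\mathcal T'}M$, so that the residual is $R=B+E$. Lemma 1 gives $\|B\|_{\rm F}^2\le16kD$. Hence the $(\lfloor k/2\rfloor+1)$th largest eigenvalue of $B^{\rm T}B$ is at most $32D$.

The columns of $B$ lie in the range of $\Phi_{\mathcal S\cup\mathcal T'}$. For every unit vector $v$ we therefore have $2|\langle Bv,Ev\rangle|\le\frac12\|Bv\|_2^2+2D$, and so
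$$\tfrac12B^{\rm T}B-3DI\preceq R^{\rm T}R-\kappa I\preceq\tfrac32B^{\rm T}B+3DI .$$
Let $W$ contain the right singular vectors of $R$ that are not in $V$. By the upper inequality, the corresponding eigenvalues of $R^{\rm T}R-\kappa I$ are at most $51D$. The lower inequality then gives $\|BW\|^2\le108D$.

Since $\mathcal T'\subseteq\mathcal T$, we have $(I-P_{\mathcal T})\Phi XW=(I-P_{\mathcal T})BW$. Consequently,
$$\|(I-P_{\mathcal T})\Phi X\|^2\le108D+\|(I-P_{\mathcal T})\Phi XV\|^2 .$$
The next round receives $MV=\Phi(XV)+EV$. The support of $XV$ lies in $\mathcal S$. The matrix $EV$ satisfies (6) for every $V$ with orthonormal columns, so the dependence of $V$ on the noise is harmless. Induction on the number of rounds ends the proof. ∎

The next lemma takes the place of (4). It uses the same Schur complement as [1], but it is two-sided and applies to each atom separately.

**Lemma 3.** *Let $\delta_{|\mathcal S\cup\mathcal T|+1}\le\delta\le1/2$, $\mathcal J=\mathcal S\setminus\mathcal T$ and $u_j=(I-P_{\mathcal T\setminus\{j\}})\phi_j$. Then $\|X^{\mathcal J}\|^2\le2\|(I-P_{\mathcal T})\Phi X\|^2$. Moreover, for every $j$, we have $\frac12\le\|u_j\|_2^2\le1$ and*
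$$\big\|\,u_j^{\rm T}\Phi X-\|u_j\|_2^2X^j\,\big\|_2\le\delta\,\|X^{\mathcal J}\| .$$

*Proof.* Let $\mathcal A,\mathcal B$ be disjoint subsets of $\mathcal S\cup\mathcal T\cup\{j\}$. The inverse of $\Phi_{\mathcal A}^{\rm T}(I-P_{\mathcal B})\Phi_{\mathcal A}$ is a principal submatrix of $(\Phi_{\mathcal A\cup\mathcal B}^{\rm T}\Phi_{\mathcal A\cup\mathcal B})^{-1}$. Hence $\Phi_{\mathcal A}^{\rm T}(I-P_{\mathcal B})\Phi_{\mathcal A}$ has its spectrum in $[1-\delta,1+\delta]$; see also [4, Lemma 5]. Taking $\mathcal A=\mathcal J$ and $\mathcal B=\mathcal T$ proves the first claim.

Now take $\mathcal A=\mathcal J\cup\{j\}$ and $\mathcal B=\mathcal T\setminus\{j\}$. The diagonal entry at $j$ is $\|u_j\|_2^2$. The other entries of that row form a vector $g=(\langle u_j,\phi_l\rangle)_{l\in\mathcal J\setminus\{j\}}$ with $\|g\|_2\le\delta$. Finally, $u_j^{\rm T}\Phi X=\|u_j\|_2^2X^j+g^{\rm T}X^{\mathcal J\setminus\{j\}}$. ∎

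**Theorem 1.** *In model (3), let $n\ge2$ and $L=1+\lfloor\log_2\min(m_1,K)\rfloor$. Suppose that the RIC of order $42sL$ is at most $1/2$ for $\Phi^{(1)}$ and at most $\delta\le1/2$ for $\Phi^{(2)}$. Put*
$$\tau_0=\sqrt{K\log n}+\log n+\delta^2L\big(s\log n+\sqrt{m_1K}\big).$$
*Then Algorithm 2 runs in polynomial time and attains the level $C\tau_0$.*

*Proof.* The algorithm consists of $L$ runs of SOMP and polynomially many standard matrix factorizations. For the analysis, we absorb the factor $1/\sqrt2$ into $X$. Put $A=\Phi^{(1)}X$, $E=E^{(1)}$ and $D=C(s\log n+\sqrt{m_1K})$. We first show that, with probability at least $0.95$,
$$\|(I-P_{\mathcal T})A\|^2\le CDL, \tag{7}$$
where the projectors refer to $\Phi^{(1)}$.

Suppose that $K\le m_1$. By (P1), $\|E^{\rm T}E-m_1I\|\le C\sqrt{m_1K}$. By (P1) and a union bound, $\|P_{\mathcal U}E\|^2\le C(K+s\log n)$ for all $|\mathcal U|\le41s$. With suitable constants, both hold with probability at least $0.95$. Lemma 2 with $\kappa=m_1$ gives (7).

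Suppose that $K>m_1$. Let $Q$ project onto the row space of $A$, which is deterministic and has dimension at most $m_1$. By (P1), with probability at least $0.95$,
$$\|EQ\|^2\le Cm_1\quad\text{and}\quad\|EE^{\rm T}-KI\|\le C\sqrt{m_1K}.$$
For a unit vector $u$, we have $2|\langle A^{\rm T}u,E^{\rm T}u\rangle|\le\frac12\|A^{\rm T}u\|_2^2+2\|EQ\|^2$. Therefore
$$\tfrac12AA^{\rm T}-DI\preceq Y^{(1)}Y^{(1)\rm T}-KI\preceq\tfrac32AA^{\rm T}+DI .$$
The negative eigenvalues of the middle matrix have magnitude at most $D$, so
$$\tfrac12AA^{\rm T}-DI\preceq MM^{\rm T}\preceq HH^{\rm T},\qquad H:=\big(\sqrt{3/2}\,A,\ \sqrt{2D}\,I\big). \tag{8}$$

The upper inequality implies $M=HF$ with $F=H^+M$ and $\|F\|\le1$. Thus $M=\Phi^{(1)}\bar X+\bar E$, where $\bar X$ is supported in $\mathcal S$ and $\|\bar E\|^2\le2D$. Lemma 2 with $\kappa=0$ and the triangle inequality give $\|(I-P_{\mathcal T})M\|^2\le CDL$. The lower inequality in (8) now gives (7).

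We have $|\mathcal S\cup\mathcal T|+1\le42sL$. Lemma 3 for $\Phi^{(1)}$ turns (7) into $\|X^{\mathcal J}\|^2\le CDL$. Condition on $Y^{(1)}$. Then $z_j=\mu_j+g_j$ with $g_j\sim\mathcal N(0,I_K)$, and Lemma 3 for $\Phi^{(2)}$ gives
$$\big\|\mu_j-\|u_j\|_2X^j\big\|_2^2\le C\delta^2DL\le C\tau_0 . \tag{9}$$
By (P2) and a union bound, with probability at least $0.95$, every $j$ satisfies
$$\tfrac12\|\mu_j\|_2^2-C\tau_0\le\|z_j\|_2^2-K\le\tfrac32\|\mu_j\|_2^2+C\tau_0 .$$
If $j\notin\mathcal S$, then (9) shows that the right-hand side is at most $C_1\tau_0$ for a suitable $C_1$. If $\|X^j\|_2^2$ is at least a sufficiently large multiple of $\tau_0$, then the left-hand side exceeds $C_1\tau_0$. ∎

The two blocks play different roles. The first should have *few* rows, because $m_1$ enters $\tau_0$. The second should have *many* rows, so that $\delta$ is small.

### 2.2 A limit for every matrix and every decoder

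Both lower bounds start from the fact that, in a redundant dictionary, a small multiple of some atom is cancelled on average by a randomly chosen other atom. This is a weighted form of Maurey's sampling argument.

**Lemma 4.** *Let $n\ge2m$ and $\eta=1/\sqrt{2m}$. There are an index $j$ and a vector $w$ with*
$$w_j=0,\qquad\phi_j+\Phi w=0,\qquad\|w\|_1\le\sqrt{2m}.$$
*There is also a random $1$-sparse vector $a$, with $a_j=0$ and $\|a\|_2\le1$, such that $\xi=\Phi(a+\eta\mathbf e_j)$ satisfies*
$$\mathbb E\xi=0,\qquad\|\xi\|_2\le2,\qquad\mathbb E\|\xi\|_2^2\le1,\qquad\mathbb E\xi\xi^{\rm T}\preceq(2/r)I .$$

*Proof.* Let $\Pi$ project onto the row space of $\Phi$. Its trace is at most $m$, so some $j$ has $\Pi_{jj}\le m/n\le1/2$. Define $w$ by
$$\mathbf e_j+w=\frac{(I-\Pi)\mathbf e_j}{1-\Pi_{jj}}.$$
This vector lies in the kernel of $\Phi$. Moreover $w_j=0$ and $\|w\|_2^2=\Pi_{jj}/(1-\Pi_{jj})\le2m/n$, whence $\|w\|_1\le\sqrt{2m}$. Since $\phi_j\ne0$, we have $w\ne0$.

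Define the probabilities
$$p_l=\frac12\Big(\frac{w_l^2}{\|w\|_2^2}+\frac1n\Big)\ge\frac{|w_l|}{\sqrt n\,\|w\|_2}\ge\eta|w_l|,$$
and let $a=\eta w_l\mathbf e_l/p_l$ with probability $p_l$. Then $\|a\|_2\le1$ and $\mathbb Ea=\eta w$, so $\xi=\Phi a-\mathbb E\Phi a$. This gives the first three properties. The last follows from $\mathbb Eaa^{\rm T}\preceq2\eta^2\|w\|_2^2I\preceq(2/n)I$. ∎

**Theorem 2.** *Let $\Phi$ be any matrix with unit-norm atoms, where $n\ge2m$ and $1\le s\le m$. If some decoder attains the level $\tau$, then*
$$\tau\ge c\,\tau_\star(s)/\log(2m).$$

*Proof.* Take $j$ from Lemma 4. Consider two priors on $X$, each giving probability at least $0.9$ to $|\mathcal S|\le s$. Suppose that $X^j=0$ under the first and $\|X^j\|_2^2=\tau'$ under the second.

If $\tau'\ge\tau$, the event $j\in\hat{\mathcal S}$ has probability at most $0.2$ under the first prior and at least $0.8$ under the second. Hence $\tau>\tau'$ whenever the two laws of $Y$ are within $1/2$ in total variation.

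In Steps 1 and 2, the first prior is $X=0$. The second is $X=\theta bv^{\rm T}$, where $v$ is uniform on $\{\pm1\}^K$ and independent of $b$. With $b'$ an independent copy of $b$, the chi-square divergence between the laws of $Y$ satisfies
$$1+\chi^2=\mathbb E\cosh^K\!\big(\theta^2\langle\Phi b,\Phi b'\rangle\big)\le\mathbb E\exp\big(K\theta^4\langle\Phi b,\Phi b'\rangle^2/2\big). \tag{10}$$
If the right-hand side is at most $2$, the total variation distance is at most $1/2$.

*Step 1: the term $\sqrt K$.* Take $b=\mathbf e_j$ and $\theta^4=1/K$. Then (10) is at most $e^{1/2}$, so $\tau>\sqrt K$.

*Step 2: the term $s^{3/2}\sqrt K/m$.* Step 1 covers $s\le2$, so assume $s\ge3$. Put $d=\lfloor(s-1)/2\rfloor$ and $\lambda=C\log(2m)/d$.

Let $x_1,\dots,x_d\in\mathbb R^m$ be independent and identically distributed, with norm at most $2$ and second moment matrix $\Sigma$. Put $\hat\Sigma=d^{-1}\sum x_ix_i^{\rm T}$. With probability at least $0.9$,
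$$\pm(\hat\Sigma-\Sigma)\preceq\tfrac12(\Sigma+\lambda I). \tag{11}$$
To see this, put $y_i=(\Sigma+\lambda I)^{-1/2}x_i$ and apply (P3) to $(y_iy_i^{\rm T}-\mathbb Ey_iy_i^{\rm T})/d$, with $R=v=4/(\lambda d)$ and $t=1/2$.

We first use $d$ atoms to cancel the directions in which $\xi$ has large variance, as in column sampling [10]. Apply (11) to $x_i=\Phi a_i$, where the $a_i$ are copies of $a$, and fix an outcome for which it holds. Let $\mathcal H$ be the union of their supports, and put $Q=I-P_{\mathcal H}$. Then $|\mathcal H|\le d$, $j\notin\mathcal H$ and $Q\hat\Sigma Q=0$. Since $\Sigma\preceq2\hat\Sigma+\lambda I$, the covariance of $Q\xi$ is at most $Q\Sigma Q\preceq\lambda I$.

Now draw fresh copies $\xi_1,\dots,\xi_d$, and put $\psi=d^{-1/2}\sum Q\xi_i$. We can write $\psi=\Phi b$, where $b$ has at most $2d+1\le s$ nonzero entries and $b_j=\eta\sqrt d$. By Markov's inequality and (11), the event
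$$\mathcal G=\Big\{\|\psi\|_2\le2,\quad d^{-1}\textstyle\sum Q\xi_i\xi_i^{\rm T}Q\preceq2\lambda I\Big\}$$
has probability at least $1/2$. Our prior on $b$ is its law conditioned on $\mathcal G$.

Fix $y$ with $\|y\|_2\le2$, and put $Z_i=\langle Q\xi_i,y\rangle/\sqrt d$. Before conditioning, these variables are independent and centered, with $\sum\mathbb EZ_i^2\le4\lambda$. On $\mathcal G$, we have $\sum Z_i^2\le8\lambda$. As in [11], the inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives $\mathbb Ee^{tZ_i-t^2Z_i^2/2}\le e^{t^2\mathbb EZ_i^2/2}$. It follows that
$$\mathbb E\big[e^{t\langle\psi,y\rangle}\,\big|\,\mathcal G\big]\le2e^{6\lambda t^2}\qquad(t\in\mathbb R).$$

Let $O=\langle\Phi b,\Phi b'\rangle$ for two independent draws from the prior. Set $t=g/\sqrt{24\lambda}$ and average over $g\sim\mathcal N(0,1)$. This gives $\mathbb Ee^{O^2/(48\lambda)}\le2\sqrt2$, and Jensen's inequality gives $\mathbb Ee^{O^2/(96\lambda)}<2$. Thus (10) is below $2$ for $\theta^4=1/(48\lambda K)$, and
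$$\tau>K\theta^2\eta^2d\ge\frac{c\,s^{3/2}\sqrt K}{m\sqrt{\log(2m)}} .$$

*Step 3: the term $s^2/m$.* This step uses one channel, and the other columns of $X$ are zero. It relies on the classical method of moment matching [12], and on the fact that a sparse Gaussian mixture can imitate a small shift [13].

For polynomials $f$ of degree at most $p$, Bernstein's inequality bounds $|f'(0)|$ by $e\sqrt p$ times the maximum of $|f|$ on $[-\sqrt p/e,\sqrt p/e]$. By the Hahn–Banach and Riesz theorems, this interval carries a signed measure $\nu$, of total variation at most $e\sqrt p$, with $\int f\,d\nu=f'(0)$ for all such $f$.

Let $\varphi$ be the standard Gaussian density. Expanding $(\nu*\varphi)/\varphi$ in Hermite polynomials and using $q!\ge(q/e)^q$ gives
$$\|\nu*\varphi+\varphi'\|_{L^1}^2\le\sum_{q>p}\frac{(\int x^q\,d\nu)^2}{q!}\le e^2p\sum_{q>p}e^{-q}.$$
Choose $p=\lceil C\log(2s)\rceil$ so that $\|\nu*\varphi+\varphi'\|_{L^1}\le1/s$.

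Let $\nu_l$ be the image of $\nu$ under $x\mapsto x\mathbf e_l$. Put
$$\alpha=\frac{s}{5e\sqrt{2mp}},\qquad\pi=\alpha\sum_lw_l\nu_l.$$
The positive and negative parts $\pi^\pm$ have equal mass, which is at most $s/10$. For $u\in[0,1]$, let $x_u$ be $u\alpha\mathbf e_j$ plus the sum of the points of a Poisson process with intensity $(1-u)\pi^-+u\pi^+$. Its $j$th entry is $u\alpha$. By Markov's inequality, it is $s$-sparse with probability at least $0.9$.

Let $\gamma$ be the standard Gaussian density on $\mathbb R^m$, let $\mathcal L_u$ be the law of $\Phi x_u$, and let $\tilde\nu_l$ be the image of $\nu$ under $x\mapsto x\phi_l$. Differentiating characteristic functions in $u$ and using $\phi_j=-\Phi w$, we find
$$\mathcal L_1*\gamma-\mathcal L_0*\gamma=\int_0^1\mathcal L_u*h\,du,\qquad h=\alpha\sum_lw_l\big(\tilde\nu_l*\gamma+\partial_{\phi_l}\gamma\big).$$
Each bracket has $L^1$-norm at most $1/s$, because $\phi_l$ is a unit vector. Hence $\|h\|_{L^1}\le\alpha\sqrt{2m}/s\le1$. The laws of $Y$ under $x_0$ and $x_1$ are therefore within $1/2$ in total variation, and
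$$\tau>\alpha^2\ge\frac{cs^2}{m\log(2s)}.$$

The three steps together prove the theorem. ∎

### 2.3 A limit for efficient decoders

In the *planted biclique problem*, one observes an $N\times K$ binary matrix. Under the null hypothesis, its entries are independent fair bits. Under the alternative, a uniformly random $k\times\ell$ submatrix is overwritten with ones. We assume the following form of the bipartite planted clique conjecture (see [14]).

**Hypothesis PB.** *Consider any sequence in which $N,K\to\infty$ are polynomially related, $k=o(\sqrt N)$ and $\ell=o(\sqrt K)$. No randomized polynomial-time test has error probabilities summing to at most $1/2$ for all large sizes.*

Algorithms may receive advice of polynomial size, which lets us treat arbitrary sequences of matrices. As is customary in such reductions, real arithmetic and Gaussian sampling are taken to be exact.

**Theorem 3.** *Assume Hypothesis PB and fix $\epsilon>0$. Consider any sequence of matrices with unit-norm atoms and stable rank $r$, where $m\to\infty$ and*
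$$2m\le n\le m^{1/\epsilon},\qquad 1\le s\le m,\qquad m^\epsilon\le K\le m^{1/\epsilon},\qquad r\ge m^\epsilon .$$
*Then no polynomial-time decoder attains the level $\tau_\star(r)/\log^6m$ for all large $m$.*

*Proof.* Constants in this proof may depend on $\epsilon$. Suppose that such a decoder exists, and call its level $\tau$. Theorem 2 forces $\sqrt K+s^2/m\le\tau_\star(r)/2$ for large $m$. Consequently,
$$\tau\le\frac{2s\sqrt{rK}}{m\log^6m}\qquad\text{and}\qquad s\ge\frac m{\sqrt r}\ge\sqrt r . \tag{12}$$
Put
$$N=\lfloor r\rfloor,\qquad k=\Big\lceil\frac{\sqrt N}{\log m}\Big\rceil,\qquad\ell=\Big\lceil\frac{\sqrt K}{\log m}\Big\rceil,\qquad d=\Big\lfloor\frac{s-1}k\Big\rfloor .$$
For large $m$, we have $k\le s-1$ and $kd\ge s/4$.

*Step 1: embedding the vertices in the dictionary.* Take independent copies $a_{it}$ of the vector in Lemma 4, with corresponding vectors $\xi_{it}$. Let $B\in\mathbb R^{n\times N}$ have columns
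$$b_i=d^{-1/2}\sum_{t=1}^d(a_{it}+\eta\mathbf e_j).$$
Every column has $j$th entry $\eta\sqrt d$ and at most $d$ other nonzero entries. Moreover,
$$\Phi B=d^{-1/2}\sum_{i,t}\xi_{it}\mathbf e_i^{\rm T}$$
is a sum of independent centered matrices of norm at most $2$. Its two variance parameters in (P3) are at most $2N/r\le2$ and $\mathbb E\|\xi\|_2^2\le1$. We may therefore fix an outcome with $\|\Phi B\|\le\Lambda:=C\log m$.

*Step 2: turning bits into Gaussians.* We follow Ma and Wu [15]. Let $\varphi_\theta$ be the $\mathcal N(\theta,1)$ density, with $\theta=c/\sqrt{\log(NK)}$. Let $f_1$ be $\varphi_\theta$ conditioned on the set $\{\varphi_\theta\le\frac32\varphi_0\}$. For small $c$, the excluded set has $\varphi_\theta$-probability at most $(NK)^{-2}$. Hence $f_1\le2\varphi_0$, and $f_0=2\varphi_0-f_1$ is also a density. Both can be sampled by rejection from $\varphi_0$.

Replace each bit $x$ of a biclique instance by an independent draw from $f_x$, and call the result $Z$. Under the null hypothesis, $Z$ is standard Gaussian. Under the alternative, let $\mathcal A$ and $\mathcal B$ be the planted rows and columns. Then the law of $Z$ is within $o(1)$ in total variation of that of $\theta\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal B}^{\rm T}$ plus standard Gaussian noise.

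*Step 3: producing MMV data.* We apply a contraction and complete the noise, as in [14]. With $F=\Phi B/\Lambda$ and an independent standard Gaussian matrix $E'$, set
$$Y=FZ+(I-FF^{\rm T})^{1/2}E'.$$
Under the null hypothesis, $Y$ follows (1) with $X=0$. Under the alternative, up to $o(1)$ in total variation, it follows (1) with
$$X=\frac\theta\Lambda\,B\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal B}^{\rm T}.$$
This matrix has at most $kd+1\le s$ nonzero rows. The $k$ planted columns of $B$ add with the same sign in row $j$, so
$$\|X^j\|_2^2=\frac{\theta^2k^2d\,\ell}{2m\Lambda^2}\ge\frac{c\,s\sqrt{rK}}{m\log^5m}.$$
By (12), this exceeds $\tau$ for large $m$.

Declare a biclique when $j\in\hat{\mathcal S}$. By (2), the two error probabilities sum to at most $1/5+o(1)$. This contradicts Hypothesis PB. ∎

## 3 Related work

Noisy analyses of greedy support recovery [2, 4] control the wrong atoms through coherence or exact recovery conditions. For the usual random matrices, and uniformly over supports, these restrict $s$ to about $\sqrt m$. The row-wise bounds for the group Lasso in [16] have a similar coherence restriction. The average-case analysis of [17] goes beyond it by taking the coefficients to be random.

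Bound (4) remains meaningful for larger $s$. Let $\hat X$ have at most $s$ nonzero rows and satisfy $\|\Phi^{\rm T}(Y-\Phi\hat X)\|_{\infty\to\infty}\le\|\Phi^{\rm T}E\|_{\infty\to\infty}$. If $\delta_{2s}<1$, applying (4) to $\hat X-X$ gives
$$\|\hat X-X\|_{\infty\to\infty}\le2\,\frac{1+\sqrt{2s}\,\delta_{2s}}{1-\delta_{2s}^2}\,\|\Phi^{\rm T}E\|_{\infty\to\infty}. \tag{13}$$
For random sign matrices, this is $K(1+s/\sqrt m)$ up to logarithms.

Debiased group estimators [18] give row-wise statements as well. The usual bound on their bias is the coherence times the sum of the row errors. It is of order $s\sqrt{K/m}$, which corresponds to the level
$$\sqrt K+Ks^2/m \tag{14}$$
up to logarithms. A single run of SOMP followed by Lemma 3 gives the same level. Bellec and Romon [19] allow $s\gg\sqrt m$ for Gaussian designs, with $X$ fixed before the design is drawn. Requirement (2) is stronger, since one matrix must serve all $X$.

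The term $s^2/m$ is a single-channel effect. It is familiar from random designs with unknown covariance [20]. Chen, Li, Tian and Zhu [21] found a related quadratic barrier when both the signal and the noise may depend on the matrix. The contribution of the present paper lies in the dependence on $K$, on the stable rank and on computation.

The closest multichannel work is that of Collier and Dalalyan [22], who estimate the sum of the rows of a directly observed row-sparse matrix. They obtain a polynomial gain from joint sparsity and observe a gap between their efficient and inefficient estimators. They leave open whether that gap is necessary. Planted clique reductions for sparse problems go back to Berthet and Rigollet [23]. A feature of Theorem 3 is that its reduction works for an arbitrary given measurement matrix.

## 4 Comparison with related works & Discussions

A *sign matrix* with $p$ rows has independent uniform entries $\pm1/\sqrt p$. A *two-level matrix* stacks independent sign matrices with $m_1$ and $m-m_1$ rows, and divides the result by $\sqrt2$. Its atoms have unit norm, but half of their energy lies in the first $m_1$ measurements.

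**Corollary 1.** *There is an absolute constant $C_0$ such that, if $n\ge2m$ and $C_0s\log^2n\le m_1\le m/2$, each of the following holds with probability at least $1-C/n$ over the matrix, for every $K$.*

*(a) An $m\times n$ sign matrix has $r\ge cm$, and Algorithm 2 attains the level $C\tau_\star(m)\log^4n$.*

*(b) A two-level matrix has $cm_1\le r\le2m_1$, and Algorithm 2 attains the level $C\tau_\star(m_1)\log^4n$. For $m_1=\lceil C_0s\log^2n\rceil$, it attains $C\tau_\star(s)\log^4n$.*

*Proof.* With probability at least $1-C/n$, a sign matrix with $p\le n$ rows has squared norm at most $Cn/p$ [24, Theorem 4.4.5]. For a given $k$ with $p\ge Ck\log n$, it also has $\delta_k^2\le Ck\log n/p$ with such probability [8, Theorem 9.2]. Its squared norm is always at least $n/p$. The bounds on $r$ follow.

Take $k=42s(1+\lfloor\log_2m\rfloor)$. The hypotheses of Theorem 1 then hold with $\delta^2L\le Cs\log^3n/m$. We use $\Phi^{(1)}=\Phi^{(2)}=\Phi$ in (a), and the two row blocks in (b). Substitution in $\tau_0$ gives the stated levels. ∎

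In the rest of this section, we work under the assumptions of Corollary 1 and omit logarithmic factors from the discussion. Statements that use Theorem 3 also require Hypothesis PB and the parameter range of that theorem.

### 4.1 Case 1: Tight and nearly tight frames

Theorem 3 gives the lower bound $\tau_\star(m)$ for every matrix with $r\ge cm$. This class contains sign matrices, unions of orthonormal bases and all tight frames. By Corollary 1(a), the bound is attained for sign matrices.

Compared with (14), the interference term drops from $Ks^2/m$ to $s\sqrt{K/m}+s^2/m$. Nevertheless, efficient decoders cannot reach the noise threshold $\sqrt K$ on these matrices once $s\gg\sqrt m$, even with polynomially many channels.

### 4.2 Case 2: Two-level matrices

Theorem 2 and Corollary 1(b) match without any complexity assumption. The best level over all matrices and decoders is $\tau_\star(s)$, and it is attained in polynomial time. In particular, the noise threshold $\sqrt K$ is attainable exactly up to
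$$s\approx\min\big(m^{1/2}K^{1/4},\ m^{2/3}\big).$$
Varying $m_1$ shows that Theorem 3 is tight across the range of stable ranks from $s$ to $m$.

The following table takes $s=m^{2/3}$, $K=m$ and $n$ polynomial in $m$.

| Setting | Level | Energy per channel |
|---|---|---|
| Sign matrix, standard bound (14) | $m^{4/3}$ | $m^{1/3}$ |
| Sign matrix, Algorithm 2 (optimal in polynomial time under PB) | $m^{2/3}$ | $m^{-1/3}$ |
| Two-level matrix, Algorithm 2 (optimal over all matrices and decoders) | $m^{1/2}$ | $m^{-1/2}$ |

### 4.3 Case 3: Unlimited computation

The disadvantage of sign matrices is purely computational.

**Remark 1.** *On the matrices of Corollary 1(a), an exhaustive search attains the level $C\tau_\star(s)\log^4n$.*

*Proof.* Replace steps 1 and 2 of Algorithm 2 by a minimization, over $|\mathcal T|=s$, of
$$\rho(\mathcal T)=\max_{|\mathcal U|=s}\|(P_{\mathcal T\cup\mathcal U}-P_{\mathcal T})Y^{(1)}\|^2.$$
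Put $D=C(s\log n+\sqrt{sK\log n})$ and $A_{\mathcal T}=(I-P_{\mathcal T})\Phi X/\sqrt2$. By (P1) and a union bound, $\rho(\mathcal T)\le K+D$ for a fixed $\mathcal T\supseteq\mathcal S$.

If $A_{\mathcal T}\neq0$, its leading left singular vector $u$ is deterministic and lies in the range of $P_{\mathcal T\cup\mathcal S}-P_{\mathcal T}$. By (P2) and a union bound, all such $\mathcal T$ satisfy
$$\rho(\mathcal T)\ge\|u^{\rm T}Y^{(1)}\|_2^2\ge K+\tfrac12\|A_{\mathcal T}\|^2-D.$$
With probability at least $0.95$, the minimizer therefore has $\|A_{\mathcal T}\|^2\le4D$. This replaces (7) in the proof of Theorem 1. ∎

### 4.4 Case 4: Estimating the rows

Algorithm 2 also provides the estimates $\hat X^j=\sqrt2\,z_j/\|u_j\|_2$. On the matrices of Corollary 1(a), inequality (9) and the arithmetic–geometric mean inequality give, with probability at least $0.9$,
$$\max_j\|\hat X^j-X^j\|_2^2\le C\Big(K+\log n+\frac{s^2\log^6n}m\Big).$$
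This is optimal up to logarithms, for all matrices and decoders. The term $K$ is the cost of estimating one Gaussian mean in $\mathbb R^K$. The term $s^2/m$ is forced by Theorem 2, since thresholding estimates with squared row errors at most $\varepsilon$ attains the level $5\varepsilon$.

Estimation at the noise level is thus possible up to $s\approx\min(m,\sqrt{mK})$, with no computational gap. In the norm used in [1], the error is at most $K+s\sqrt{K/m}$, compared with $K+sK/\sqrt m$ in (13).

The scope of these results has three limits. The upper and lower bounds match only up to logarithms. The decoder uses the $\ell_2$ selection norm, whereas [1] studies the $\ell_1$ norm. The lower bounds allow weak nonzero rows, so they do not apply when every nonzero row is promised to be strong.

## References

[1] J.-F. Determe, J. Louveaux, L. Jacques, F. Horlin. Improving the correlation lower bound for simultaneous orthogonal matching pursuit. arXiv:1608.08454, 2016.

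[2] J.-F. Determe, J. Louveaux, L. Jacques, F. Horlin. On the noise robustness of simultaneous orthogonal matching pursuit. *IEEE Trans. Signal Process.*, 2017. arXiv:1602.03400.

[3] J. A. Tropp, A. C. Gilbert, M. J. Strauss. Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit. *Signal Process.*, 2006.

[4] T. T. Cai, L. Wang. Orthogonal matching pursuit for sparse signal recovery with noise. *IEEE Trans. Inf. Theory*, 2011.

[5] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inf. Theory*, 2011.

[6] K. A. Lai, A. B. Rao, S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.

[7] C.-H. Zhang, S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B*, 2014.

[8] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

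[9] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[10] F. Bach. Sharp analysis of low-rank kernel matrix approximations. *COLT*, 2013.

[11] B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 2008.

[12] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[13] T. T. Cai, J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.*, 2010.

[14] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

[15] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 2015.

[16] K. Lounici, M. Pontil, S. van de Geer, A. B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*, 2011.

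[17] R. Gribonval, H. Rauhut, K. Schnass, P. Vandergheynst. Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms. *J. Fourier Anal. Appl.*, 2008.

[18] R. Mitra, C.-H. Zhang. The benefit of group sparsity in group inference with de-biased scaled group Lasso. *Electron. J. Stat.*, 2016.

[19] P. C. Bellec, G. Romon. Chi-square and normal inference in high-dimensional multi-task regression. arXiv:2107.07828, 2021.

[20] T. T. Cai, Z. Guo. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.*, 2017. arXiv:1506.05539.

[21] Z. Chen, J. Li, K. Tian, Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.

[22] O. Collier, A. S. Dalalyan. Minimax estimation of a multidimensional linear functional in sparse Gaussian models and robust estimation of the mean. arXiv:1712.05495, 2017.

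[23] Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
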